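# Training Error of Underparameterized ReLU Networks: The Noise-Fitting Curve for Gaussian Inputs and Small-Step Plateaus for Arbitrary Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martin Xavier, Chamoin and Fribourg bounded the training error of a small ReLU network by a geometric term plus a constant. Their bound rests on three assumptions, starts after an unspecified time, and involves a rate and a constant that are unknown before training. We determine both in advance for one-hidden layer networks with Gaussian inputs and initial weights, fixed output signs, and an initial error made of independent noise of unit variance. With $n$ samples, width $m$ and dimension $d$, we require $1\ll m\ll d$ and $md\log^2n\ll n$. If $p$ is the number of distinct initial parameters, then $k$ gradient steps of size $\eta$ reduce the squared error by $p[1-(1-\eta n/(4p))^{2k}]+o(p)$. This holds with high probability, below an explicit step size, over any fixed number of relaxation times. For arbitrary data and sufficiently small steps, we prove without the three assumptions that the squared error descends through finitely many explicit plateaus, each approached linearly up to an unavoidable $O(\eta)$ term. This extends the Gaussian upper bound to all times, for steps below a sample-dependent threshold.

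## I. INTRODUCTION

The Neural Tangent Kernel (NTK) matrix [2] governs the training error of a neural network under Gradient Descent (GD). In a sufficiently wide network it remains positive definite, and the error tends linearly to zero [3]. With fewer parameters than samples, the matrix is singular and the error is expected to level off.

Building on Jerray et al. [4], Martin Xavier et al. [1] studied this case for one-hidden layer ReLU networks with fixed output weights. They assume that GD converges (C1), that the NTK matrix keeps a constant rank and a spectral gap (C2'), and that the loss is locally strongly convex (C3). Their conclusion is that, after some step $k_0$, the error is bounded by a geometric term plus its projection on the nullspace at step $k_0$.

This leaves the rate, the plateau and $k_0$ undetermined. Moreover, the assumptions can fail, since GD may oscillate forever across a kink of the loss. The present work addresses both points for the same architecture.

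### Contribution

1. For Gaussian inputs and weights, with independent noise as initial error, the inequality of [1] becomes an asymptotic equality with $k_0=0$, rate $\alpha=n/(4p)$ and squared plateau $\|v_0\|^2-p$ (Theorem 2). Here $v_0$ is the initial error and $p$ is the number of distinct initial parameters. The result needs $1\ll m\ll d$, $md\log^2n\ll n$, an explicit bound on the step $\eta$, and $k=O(1/(\alpha\eta))$. It uses none of C1, C2', C3.
2. For any data, width and initialization, and sufficiently small steps, the squared error is monotone up to $O(\eta)$. Up to the same term, it approaches each of finitely many successive plateaus linearly (Theorem 3). The weights are not assumed bounded. Example 1 shows that the $O(\eta)$ term is necessary, and that the plateau formula of [1] must be modified when C1 fails.
3. In the setting of item 1, the upper bound holds for all $k\ge0$ if the step is below a sample-dependent threshold. No choice of weights reduces the squared error by more than $O(p\log n)$ (Corollary 1).

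### Comparison with related work

Besides [1], the closest result to Theorem 2 is Theorem 2.5 of Chizat et al. [5]. It gives linear convergence of the gradient flow for smooth underparameterized models of locally constant rank, when the output is multiplied by a sufficiently large, unquantified factor. We treat ReLU at the usual scale and compute the rate and the plateau. Our paired initialization is the one used in [5]. Bowman and Montúfar [6] describe which eigenfunctions an underparameterized network learns first.

The interpolation results [7], [8] need more parameters than samples. Montanari and Urbani [9] study training on pure noise by dynamical mean field theory. That $p$ parameters absorb $p$ units of noise is classical for linear least squares. We know of no earlier proof of the corresponding curve for GD on a ReLU network with $n/p$ only polylogarithmic. Our proof controls activation changes as in [3], [7], and tests the gradient against a chosen direction as in [10]. The new point is to adapt that direction to the current weights, which avoids comparing the kernel with its initial value in operator norm.

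Concerning Theorem 3, Josz and Lai [11] and Bolte et al. [12] show that small constant steps bring a coercive tame or semialgebraic function close to a critical value. Our loss need not be coercive. Chzhen and Schechtman [13] obtain rates for an averaged stationarity measure along bounded iterates. The idea of projecting iterates on nearby strata, with neighborhoods graded by dimension, comes from [13] and the work of Lai and Song discussed there. Measuring progress at a nearby proximal point appears in [14].

## II. PRELIMINARIES

### A. Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Weight matrices carry the Frobenius inner product. The orthogonal projection on a subspace $V$, or on the column space of a matrix $V$, is $P_V$. The all-ones vector is $\mathbf 1$, and $\sigma(z)=\max(z,0)$ acts entrywise. The constants $c,C>0$ may change from line to line.

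If $\pi(w)$ is $w$ minus its nearest point in a closed convex set, then $\pi$ is firmly nonexpansive:

$$\langle \pi(w)-\pi(w'),w-w'\rangle\ge\|\pi(w)-\pi(w')\|^2. \tag{1}$$

### B. One-hidden Layer Neural Networks

Let $X\in\mathbb R^{n\times d}$ have the inputs $x_i^\top$ as rows, and let $y\in\mathbb R^n$ contain the labels. For $W=(w_1,\dots,w_m)\in\mathbb R^{d\times m}$ and fixed signs $a_r\in\{\pm1\}$, the predictions are

$$f(W)=\frac1{\sqrt m}\sum_{r=1}^m a_r\,\sigma(Xw_r).$$

The activation vector of $w$ is $s(w)=(\mathbb I\{x_i^\top w\ge0\})_{i\le n}$. For $S=(s_1,\dots,s_m)\in\mathbb R^{n\times m}$, define the linear map

$$J_SU=\frac1{\sqrt m}\sum_{r=1}^m a_r\operatorname{diag}(s_r)Xu_r .$$

We write $J(W)$ when $s_r=s(w_r)$ for every $r$. Then

$$f(W)=J(W)W,\qquad f(W+U)-f(W)=\int_0^1J(W+tU)U\,dt, \tag{2}$$

$$\|J_S^\top z\|_F^2=\frac1m\sum_{r=1}^m\|X^\top\operatorname{diag}(s_r)z\|^2. \tag{3}$$

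In particular, $\|J(W)\|\le\|X\|$ and $f$ is $\|X\|$-Lipschitz.

### C. Gradient Descent for Neural Networks

GD on the loss $\frac12\|f(W)-y\|^2$ is

$$W_{k+1}=W_k-\eta J_k^\top v_k,\qquad J_k=J(W_k),\qquad v_k=f(W_k)-y .$$

The NTK matrix is $H_k=J_kJ_k^\top$. Let $v_k^1$ and $v_k^2$ be the projections of $v_k$ on its range and its nullspace.

The assumptions of [1] are as follows.

- **C1:** The iterates converge to a local minimizer.
- **C2':** Along the gradient flow, the NTK matrix has constant rank and its nonzero eigenvalues are at least $\lambda^*>0$.
- **C3:** The loss is strongly convex near each local minimizer.

**Theorem 1** (Theorem 3 of [1]). *Under C1, C2' and C3, there is $\alpha\in(0,\lambda^*)$ with the following property. If $\eta<\min(2/L,1/\alpha)$, with $L$ the Lipschitz constant used in [1], then for some $k_0$ and all $k\ge k_0$,*

$$\|v_k\|^2\le(1-\alpha\eta)^{2(k-k_0)}\|v^1_{k_0}\|^2+\|v^2_{k_0}\|^2. \tag{4}$$

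We recall this statement for comparison only. In [1] the error is propagated by $v_{k+1}=(I-\eta H_k)v_k$, which is exact when no activation changes. Below, $v_k$ is always the true error.

**Problem 1.** Obtain a bound of the form (4) without assumptions on the trajectory, and identify its rate and its constant.

## III. TRAINING ERROR FOR GAUSSIAN INPUTS

**Assumption G.** As $n\to\infty$,

$$m\to\infty,\qquad m=o(d),\qquad md\log^2n=o(n).$$

Fix $\nu\in\{1,2\}$ and let $m=\nu q$. The matrix $W_0$ consists of $\nu$ copies of a matrix $\Omega=(\omega_1,\dots,\omega_q)$ with i.i.d. $N(0,1)$ entries. The inputs are i.i.d. $N(0,I_d/d)$, and $y=f(W_0)+\xi$. The entries of $\xi$ are i.i.d. with a fixed sub-Gaussian law of mean 0 and variance 1. The variables $X,\Omega,\xi$ are independent.

Two cases are of interest. If $\nu=2$ and the two copies have opposite output signs, then $f(W_0)=0$ and the network is trained on random labels. If $\nu=1$, a network with the usual initialization is trained on a noisy version of its own outputs.

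Set

$$p=qd,\qquad \alpha=\frac n{4p},\qquad \bar\eta=\frac d{nm^3\log n}.$$

**Theorem 2.** *Under Assumption G, fix $T,\varepsilon>0$. With probability tending to 1, for all $0<\eta\le\bar\eta$ and all $0\le k\le T/(\alpha\eta)$,*

$$\Big|\,\|v_k\|^2-\big(\|v_0\|^2-p\big)-p\,(1-\alpha\eta)^{2k}\Big|\le\varepsilon p. \tag{5}$$

*Moreover, with probability tending to 1,*

$$\big|\,\|v_0^1\|^2-p\,\big|\le\varepsilon p. \tag{6}$$

Thus, on this horizon, (4) holds with $k_0=0$ and with equality, up to a term negligible against the total decrease $p$.

We use four standard facts; see [15].

- **(P1)** For $N\ge q$, the singular values of an $N\times q$ standard Gaussian matrix lie in $\sqrt N\pm(\sqrt q+t)$ with probability at least $1-2e^{-t^2/2}$.
- **(P2)** A subset of a ball of radius $R$ in $\mathbb R^N$ contains an $\epsilon$-net of size at most $(1+2R/\epsilon)^N$.
- **(P3)** For fixed $z$, $\Pr(|\langle z,\xi\rangle|>t\|z\|)\le2e^{-ct^2}$. For fixed symmetric $B$, the form $\xi^\top B\xi$ has mean $\operatorname{tr}B$ and variance at most $C\|B\|_F^2$.
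- **(P4)** The vector $s(w)$ takes at most $(n+1)^d$ values (Sauer's lemma).

All estimates in this section hold with probability tending to 1, and all $o(\cdot)$ terms are deterministic and uniform in $W,\eta,k$. By (P1),

$$\|X\|^2\le 2n/d,\qquad \|X\|_F^2=(1+o(1))n,$$

and the least singular value of $\Omega$ is at least $\sqrt d/2$.

Put $\gamma=\sqrt n/2$, so that $\gamma^2=\alpha p$. Define

$$\phi(W)=f(W)-f(W_0),\qquad \mathcal D=\{W:\|W-W_0\|_F\le2\gamma/\alpha\},$$

and the projections $Q_X=I-P_X$ and $Q_0=P_{\ker H_0}$. The error at $W$ is $\phi(W)-\xi$.

### A. Changes of Activation

**Lemma 1.** *For all $w\ne0$ and $w'$, let $\rho=\|w-w'\|/\|w\|$ and $Y=\operatorname{diag}(s(w)-s(w'))X$. Then, for $Q\in\{I,Q_X,Q_0\}$,*

$$\|Y\|^2\le C\Big(\frac{n\rho}d+\log n\Big),\qquad \|Y^\top Q\xi\|^2\le C\big(n\rho\log n+d\log^2n\big).$$

*Proof.* For $w'=0$, the first bound follows from $\|Y\|\le\|X\|$. Otherwise normalize $w$ and $w'$; their distance is then at most $2\rho$.

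Let $\mathcal N$ be an $n^{-3}$-net of the unit sphere, of size $e^{O(d\log n)}$. For $\hat w,\hat w',u\in\mathcal N$, let

$$\mathcal A=\{x:(\hat w^\top x)(\hat w'^\top x)\le0\ \text{ or }\ \min(|\hat w^\top x|,|\hat w'^\top x|)\le n^{-2}\}.$$

If $\hat w,\hat w'$ are the net points closest to $w,w'$, then $\mathcal A$ contains every input whose activation differs, because $\|x_i\|\le n$.

A change of Gaussian density gives

$$\mathbb E\exp\Big(\frac d4(u^\top x_i)^2\,\mathbb I\{x_i\in\mathcal A\}\Big)\le1+\sqrt2\,\widetilde{\Pr}(\mathcal A),$$

where $\widetilde{\Pr}$ is the law $N(0,(I+uu^\top)/d)$. Under this law, the probability of opposite signs is the angle between $(I+uu^\top)^{1/2}\hat w$ and $(I+uu^\top)^{1/2}\hat w'$, divided by $\pi$. The two slabs have probability $O(\sqrt d/n^2)$. Hence $\widetilde{\Pr}(\mathcal A)\le C(\|\hat w-\hat w'\|+1/n)$.

The exponential Markov inequality and a union bound over $\mathcal N^3$ yield

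$$\sum_{i:\,x_i\in\mathcal A}(u^\top x_i)^2\le C\Big(\frac nd\|\hat w-\hat w'\|+\log n\Big).$$

Since $\|Y\|\le2\max_{u\in\mathcal N}\|Yu\|$, the first bound follows.

Now condition on $X$ and $\Omega$. By (P4), there are at most $(n+1)^{2d}$ matrices $Y$. By (P3) and a union bound, $|\langle QYu,\xi\rangle|\le C\sqrt{d\log n}\,\|Y\|$ for all of them and all $u\in\mathcal N$. This gives the second bound. ∎

**Lemma 2.** *We have $\|v_0^1\|^2\le p+o(p)$. For all $W\in\mathcal D$ and $Q\in\{I,Q_X,Q_0\}$,*

$$\|(J(W)-J_0)^\top Q\xi\|_F=o(\gamma), \tag{7}$$

$$\langle\xi,\phi(W)\rangle\le\gamma\|W-W_0\|_F+o(\sqrt p)\,\|\phi(W)\|+o(p), \tag{8}$$

$$\langle\xi,\phi(W)\rangle\le\|v_0^1\|\,\|\phi(W)\|+o(p), \tag{9}$$

$$\|J(W)^\top(\phi(W)-\xi)\|_F\le Cm\sqrt n. \tag{10}$$

*Proof.* The range of $J_0$ is spanned by the columns of the $q$ matrices $\operatorname{diag}(s(\omega_r))X$, so its dimension is at most $p$. By (P3) and Chebyshev's inequality,

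$$\|v_0^1\|^2=\|\xi-Q_0\xi\|^2\le p+o(p),\qquad \|P_X\xi\|^2\le2d=o(p).$$

On $\mathcal D$, the relative displacement $\rho$ of a neuron from its initial value has average at most

$$\frac{2\|W-W_0\|_F}{\sqrt{md}}=O(\sqrt{p/n})=o(1/\log n).$$

So (3) and Lemma 1 give (7).

Next, $\|J_0^\top Q_X\xi\|_F^2=\xi^\top B\xi$ with $B=Q_XH_0Q_X$. Since $Q_XX=0$, subtracting $1/2$ from every activation leaves $Q_XJ_0$ unchanged. Therefore

$$\operatorname{tr}B\le\tfrac14\|X\|_F^2=(1+o(1))\gamma^2,\qquad \|B\|_F^2\le\|X\|^2\operatorname{tr}B=O(n^2/d).$$

By (P3) and (7), $\|J(W)^\top Q_X\xi\|_F\le(1+o(1))\gamma$ on $\mathcal D$.

To obtain (8), split $\xi=P_X\xi+Q_X\xi$ and apply (2) to the second term. To obtain (9), split $\xi$ with $Q_0$ instead, and use (2), (7) and $J_0^\top Q_0=0$. Finally, the left side of (10) is at most

$$\|X\|^2\|W-W_0\|_F+\|X\|\,\|P_X\xi\|+(1+o(1))\gamma=O(m\sqrt n).\qquad∎$$

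### B. A Direction of Descent

The next lemma is the main step. At every point of $\mathcal D$, it finds a direction that is well correlated with the noise and along which the predictions change slowly.

**Lemma 3.** *For every $W\in\mathcal D$ there is $\Psi\in\mathbb R^{d\times m}$ with $\|\Psi\|_F\le1$, whose $r$-th column vanishes whenever $\|w_r\|<\sqrt d/4$, such that*

$$\langle\xi,J(W)\Psi\rangle\ge(1-o(1))\gamma,\qquad \|J(W)\Psi\|\le(1+o(1))\sqrt\alpha .$$

*Proof.* For $\Theta,U\in\mathbb R^{d\times q}$, let

$$g(\Theta,U)=\sum_{r=1}^q\operatorname{diag}\big(s(\theta_r)-\tfrac12\mathbf 1\big)Xu_r .$$

*Step 1: a uniform bound.* We claim that, simultaneously for all $\Theta$ with nonzero columns and all $U$ with $\|U\|\le1$ and $\Theta^\top U=0$,

$$\|g(\Theta,U)\|\le(1+o(1))\,q\sqrt\alpha. \tag{11}$$

We may normalize the columns of $\Theta$. For a fixed pair, $X\Theta$ and $XU$ are independent. Given $X\Theta$, the entries of $g$ are therefore independent centered Gaussians of variance at most $q/(4d)$.

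The set of admissible pairs contains an $n^{-2}$-net, in Frobenius norm, of size $e^{O(p\log n)}$. By (P1) for a single column and a union bound, every pair of the net satisfies

$$\|g\|\le\sqrt{q/(4d)}\,\big(\sqrt n+C\sqrt{p\log n}\big)=(1+o(1))\,q\sqrt\alpha .$$

By Lemma 1, moving a pair to its closest net point changes $g$ by at most $Cq\sqrt{\log n}+q\|X\|n^{-2}$. This is $o(q\sqrt\alpha)$, which proves (11).

*Step 2: the direction at initialization.* Let $\tilde S$ have columns $s(\omega_r)-\frac12\mathbf 1$, and let $M=X^\top\operatorname{diag}(\xi)\tilde S$. Then $\langle\xi,g(\Omega,U)\rangle=\langle M,U\rangle$ for every $U$, and $\mathbb E\|M\|_F^2=qn/4$.

Take a polar decomposition $\operatorname{diag}(\xi)\tilde S=O\Sigma$, where $O^\top O=I_q$ and $\Sigma$ is positive semidefinite. Given $\Omega$, the $(r,r')$ entry of $4\Sigma^2/n$ has variance $O(1/n)$ and mean

$$\frac2\pi\arcsin\frac{\langle\omega_r,\omega_{r'}\rangle}{\|\omega_r\|\,\|\omega_{r'}\|}.$$

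For $r\ne r'$, the square of this mean has expectation at most $1/d$. Thus $\mathbb E\|4\Sigma^2/n-I\|_F^2\le Cq^2/d=o(q)$. Markov's inequality, the bound $\sqrt t\ge1-|t-1|$ and Cauchy–Schwarz give $\operatorname{tr}\Sigma\ge(1-o(1))q\gamma$.

Condition on $\Omega,\xi,XP_\Omega$, which determine $O$. In an orthonormal basis of the orthogonal complement of the columns of $\Omega$, the matrix $\Gamma=(I-P_\Omega)X^\top O$ is a $(d-q)\times q$ matrix with i.i.d. $N(0,1/d)$ entries. By (P1), its singular values are $1+o(1)$. Hence $U=\Gamma/\|\Gamma\|$ satisfies

$$\|U\|=1,\qquad \Omega^\top U=0,\qquad \langle M,U\rangle=\frac{\operatorname{tr}(\Gamma^\top\Gamma\Sigma)}{\|\Gamma\|}\ge(1-o(1))q\gamma. \tag{12}$$

*Step 3: adapting the direction to $W$.* Call neuron $r$ small if $\|w_r\|<\sqrt d/4$. Such a neuron has moved by at least $\sqrt d/4$, so there are $O(qp/n)$ of them.

For each of the $\nu$ blocks of $q$ neurons, let $\Theta_j$ be the corresponding block of $W$, with the small neurons reset to their initial values. Let $\Pi_j$ project $\mathbb R^q$ orthogonally on the vectors that have zero sum and vanish on the small neurons of the block. Set

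$$U_j=(I-P_{\Theta_j})\,U\,\Pi_j .$$

Then $\|U_j\|\le1$, $\Theta_j^\top U_j=0$ and $U_j\mathbf 1=0$, and the columns of $U_j$ at small neurons vanish.

Since $\operatorname{rank}\Theta_j\le q=\operatorname{rank}\Omega$,

$$\|P_{\Theta_j}U\|_F\le\|P_{\Theta_j}(I-P_\Omega)\|_F\le\|(I-P_{\Theta_j})P_\Omega\|_F\le\frac{2\|\Theta_j-\Omega\|_F}{\sqrt d}.$$

The last inequality uses $(I-P_{\Theta_j})P_\Omega=(I-P_{\Theta_j})(\Omega-\Theta_j)\Omega^+$, where $\Omega^+$ is the pseudoinverse. Also $\|I-\Pi_j\|_F^2=O(1+qp/n)$. Therefore $\|U_j-U\|_F^2=O(1+qp/n)=o(q)$. By (12) and Markov's inequality for $\|M\|_F^2$, we get $\langle M,U_j\rangle\ge(1-o(1))q\gamma$, uniformly in $W$.

Form $\Psi$ by concatenating the $U_j$ and multiplying column $r$ by $a_r/\sqrt m$. Then $\|\Psi\|_F\le1$, and the properties of $U_j$ give

$$J(W)\Psi=\frac1m\sum_{j=1}^\nu g(\Theta_j,U_j),\qquad \langle\xi,J_0\Psi\rangle=\frac1m\sum_{j=1}^\nu\langle M,U_j\rangle .$$

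The lemma follows from (11) and (7). ∎

### C. Proof of Theorem 2

A neuron close to the origin can change many activations in one step. To remove this effect, let

$$\tau=\frac d{m\sqrt n},$$

and let $\pi(w)$ be $w$ minus its nearest point in the centered ball of radius $\tau$. Apply $\pi$ to each column of $W_k$ to obtain $Z_k$, so that $\|Z_k-W_k\|_F\le\sqrt m\,\tau$. The sequence $Z_k$ serves only in the analysis.

Write $\Delta W_k=W_{k+1}-W_k$, $\Delta Z_k=Z_{k+1}-Z_k$ and $h=\alpha\eta=o(1)$. The normalized speed, path length, output and gain are

$$\mu_k=\frac{\|\Delta Z_k\|_F}{\eta\gamma},\qquad D_k=h\sum_{j<k}\mu_j,\qquad F_k=\frac{\|\phi(Z_k)\|}{\sqrt p},\qquad G_k=\frac{\|\xi\|^2-\|\phi(Z_k)-\xi\|^2}p .$$

We argue by induction on $K\le T/h$, under the hypothesis

$$D_k\le1,\qquad F_k\le2\qquad(0\le k\le K). \tag{13}$$

It holds for $K=0$, because $\|X\|\sqrt m\,\tau=o(\sqrt p)$.

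Under (13), both $Z_k$ and $W_k$ lie in $\mathcal D$ for $k\le K$, since $\sqrt m\,\tau=o(\gamma/\alpha)$. Using (10) at $W_k$ and along the segment from $W_k$ to $Z_k$, we get

$$\|\Delta W_k\|_F\le C\eta m\sqrt n\le\frac{C\tau}{m\log n},\qquad \|v_k\|^2=\|\xi\|^2-pG_k+o(p). \tag{14}$$

*Step 1: three scalar inequalities.* We show that there is a positive $\delta=o(1)$, independent of $K$ and $\eta$, such that $|G_0|\le\delta$ and, for $k\le K$,

$$G_k+F_k^2\le2\min(D_k,F_k)+\delta, \tag{15}$$

$$\mu_k\ge1-F_k-\delta, \tag{16}$$

$$G_{k+1}-G_k\ge2h\mu_k(\mu_k-\delta). \tag{17}$$

The bound on $G_0$ follows from (14). We have $G_k+F_k^2=2\langle\xi,\phi(Z_k)\rangle/p$ and $\|Z_k-W_0\|_F\le(D_k+o(1))\gamma/\alpha$. So (8) and (9) give (15).

For (16), take the direction $\Psi$ of Lemma 3 at $W_k$. Then

$$\langle\Delta W_k,\Psi\rangle=\eta\langle\xi-\phi(W_k),J_k\Psi\rangle\ge\eta\gamma(1-F_k-o(1)).$$

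On the columns where $\Psi$ is nonzero, $\|w_{r,k}\|\ge\sqrt d/4$, and $\pi(w)=w-\tau w/\|w\|$ at both steps $k$ and $k+1$. Consequently

$$|\langle\Delta Z_k-\Delta W_k,\Psi\rangle|\le\frac{8\tau}{\sqrt d}\|\Delta W_k\|_F\le C\eta\sqrt d=o(\eta\gamma).$$

This proves (16).

For (17), let $\bar J$ be the average of $J(\cdot)$ over the segment $[Z_k,Z_{k+1}]$, except that neurons whose column of $\Delta Z_k$ vanishes keep their activations from $J_k$. By (2), $\phi(Z_{k+1})-\phi(Z_k)=\bar J\Delta Z_k$.

Every other neuron has $\|w_{r,k}\|\ge\tau/2$, by (14). Each interior point of its segment is a positive multiple of a point of $[w_{r,k},w_{r,k+1}]$. Lemma 1 thus applies with $\rho\le2\|w_{r,k+1}-w_{r,k}\|/\tau$. By (14), the average of these bounds over the neurons is $O(m^{-3/2}/\log n)$. With (3), this gives

$$\|\bar J-J_k\|=o(\sqrt\alpha),\qquad \|(\bar J-J_k)^\top\xi\|_F=o(\gamma).$$

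Since $\|\phi(Z_k)\|\le2\sqrt p$ and $\|X\|^2\sqrt m\,\tau=o(\gamma)$, it follows that

$$\|\bar J^\top(\phi(Z_k)-\xi)-J_k^\top v_k\|_F=o(\gamma).$$

Moreover, $\|\bar J\Delta Z_k\|^2\le\|X\|^2\tau\|\Delta Z_k\|_F=o(\gamma)\|\Delta Z_k\|_F$. Expanding the square gives

$$p(G_{k+1}-G_k)\ge\frac2\eta\langle\Delta W_k,\Delta Z_k\rangle-o(\gamma)\|\Delta Z_k\|_F .$$

Now (1) yields (17).

*Step 2: the gain as a function of the path length.* Let

$$R_k=2D_k-G_k+\delta,\qquad B_k=(1+\sqrt\delta)D_k+2\sqrt\delta .$$

By (15), $F_k^2\le R_k$. We claim that $R_k\le B_k^2$ for $k\le K$. This is true for $k=0$. If it is true for $k$, then (17) and (16) give

$$R_{k+1}-R_k\le2h\mu_k(1-\mu_k+\delta)\le2h\mu_k(B_k+2\delta)\le2B_k(B_{k+1}-B_k),$$

where the last step uses $\sqrt\delta\,B_k\ge2\delta$. So $R_{k+1}\le B_{k+1}^2$, and the claim follows.

The claim bounds $F_k$ from above and $G_k$ from below. For the upper bound on $G_k$, use (15) and the inequality $2\min(D,F)-F^2\le2D-D^2$, valid for $0\le D\le1$ and $F\ge0$. With $e_k=1-D_k$, we obtain

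$$F_k\le D_k+3\sqrt\delta,\qquad 1-e_k^2-o(1)\le G_k\le1-e_k^2+\delta. \tag{18}$$

*Step 3: the path length as a function of time.* Let $\delta'=4\sqrt\delta$ and $r_k=\mu_k-e_k+\delta'$. By (13), (16) and (18), $0\le r_k\le\mu_k+\delta'$.

Summing (17) gives $G_K\ge2h\sum_{k<K}\mu_k^2-3\delta$. On the other hand,

$$1-e_K^2=\sum_{k<K}(e_k^2-e_{k+1}^2)\le2h\sum_{k<K}\mu_ke_k .$$

Together with (18), these imply $h\sum_{k<K}\mu_k(\mu_k-e_k)\le2\delta$. Since $h\sum_{k<K}\mu_k\le1$ and $hK\le T$,

$$h\sum_{k<K}r_k^2\le h\sum_{k<K}(\mu_k+\delta')r_k=o(1).$$

By Cauchy–Schwarz, $h\sum_{k<K}r_k=o(1)$. As $e_0=1$ and $e_{k+1}=(1-h)e_k-h(r_k-\delta')$, we conclude that

$$e_K=(1-h)^K+o(1),\qquad G_K=1-(1-h)^{2K}+o(1). \tag{19}$$

*Step 4: conclusion.* By (18) and (19), $D_K\le1-e^{-2T}+o(1)$ and $F_K\le1+o(1)$. By (1) and (14), one more step changes each of them by $o(1)$. Thus (13) holds at $K+1$, and the induction is complete. Equations (14) and (19) give (5).

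Finally, (9) implies $pG_K\le\|v_0^1\|^2+o(p)$. Taking $K=\lfloor T/h\rfloor$ gives $\|v_0^1\|^2\ge(1-e^{-2T}-o(1))p$. Since $T$ is arbitrary, this and Lemma 2 prove (6). ∎

**Remark 1.** On $\mathcal D$, Lemma 1 bounds $\|J(W)-J_0\|^2$ by $O((n/d)\sqrt{p/n}+\log n)$. This bound is $o(\alpha)$ only when $n\gg m^3d$. Lemma 3 is what allows us to reach $n\gg md\log^2n$, within a logarithmic factor of the boundary of the underparameterized regime.

## IV. TRAINING ERROR FOR ARBITRARY DATA

We now fix any $X\ne0$, $y$, $m$ and output signs. To describe the plateaus, we must allow neurons to remain on kinks.

For a set $E$ of pairs $(i,r)$, let $P_E$ be the orthogonal projection on the subspace $\{W:x_i^\top w_r=0\text{ for all }(i,r)\in E\}$. Define the finite sets

$$\mathcal H=\{J_SP_EJ_S^\top:\ S\in\{0,1\}^{n\times m},\ E\text{ arbitrary}\},\qquad \mathcal B=\{\|P_{\ker H}\,y\|^2:H\in\mathcal H\}.$$

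Let $\lambda_{\mathcal H}$ be the least positive eigenvalue of a matrix in $\mathcal H$.

**Theorem 3.** *Let $R>0$ and $0<\lambda<\lambda_{\mathcal H}$. There are $\eta_0,C>0$, depending only on the data, the network, $R$ and $\lambda$, such that the following holds for every $0<\eta\le\eta_0$ and every $W_0$ with $\|v_0\|\le R$.*

*(i) For all $l\ge k$, $\|v_l\|^2\le\|v_k\|^2+C\eta$.*

*(ii) There are $\beta_1>\dots>\beta_N$ in $\mathcal B$ and times $0=k_1<\dots<k_N<k_{N+1}=\infty$ such that, for $k_j\le k<k_{j+1}$,*

$$-C\eta\le\|v_k\|^2-\beta_j\le e^{-2\lambda\eta(k-k_j)}\big(\|v_{k_j}\|^2-\beta_j\big)+C\eta .$$

The proof replaces the ball used in Section III-C by a convex set adapted to all the kinks.

**Lemma 4.** *There is $c_0>0$, depending only on $X$, with the following property. For every $\tau>0$, there is a map $\pi$ satisfying (1) and $\|\pi(w)-w\|\le\tau$, such that $x_i^\top w'$ has the same strict sign as $x_i^\top\pi(w)$ whenever $x_i^\top\pi(w)\ne0$ and $\|w'-w\|\le c_0\tau$.*

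*Proof.* Discard the zero inputs and normalize the others. Let $\mathcal V$ be the family of nonzero intersections of the hyperplanes $x_i^\perp$, including $\mathbb R^d$. Let $4\kappa\in(0,1]$ be the least nonzero value of $\|P_Vx_i\|$ over $V\in\mathcal V$ and $i$. The set

$$\mathcal K=\{z:\|P_Vz\|^2\le1-\kappa^{2\dim V}\text{ for all }V\in\mathcal V\}$$

is closed and convex, and lies in the unit ball. Let $\tau z$ be the point of $\tau\mathcal K$ nearest to $w$, and set $\pi(w)=w-\tau z$.

All constraints are strict at the origin. By the Karush–Kuhn–Tucker conditions, $\pi(w)$ is therefore a nonnegative combination of the vectors $P_Vz$ over the constraints active at $z$.

Suppose $x_i^\top\pi(w)>0$. Then some active $V$, say of dimension $j$, has $x_i^\top P_Vz>0$. The subspace $V'=V\cap x_i^\perp$ has dimension $j-1$, so

$$\frac{(x_i^\top P_Vz)^2}{\|P_Vx_i\|^2}=\|P_Vz\|^2-\|P_{V'}z\|^2\ge\kappa^{2j-2}-\kappa^{2j}.$$

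Hence $x_i^\top P_Vz\ge3\kappa^j$. Also $\|z-P_Vz\|^2\le1-\|P_Vz\|^2=\kappa^{2j}$. It follows that $x_i^\top z\ge2\kappa^d$, and so $x_i^\top w>2\kappa^d\tau$. The negative case is symmetric. Take $c_0=\kappa^d$. ∎

*Proof of Theorem 3.* Choose $\epsilon\in(0,1)$ with $(1-\epsilon)^3\lambda_{\mathcal H}=\lambda$. Apply Lemma 4 with $\tau=\eta(R+1)\|X\|/c_0$, and let $Z_k$ be the columnwise image of $W_k$. Put $\ell_k=\|f(Z_k)-y\|^2$. The implied constants below do not depend on $W_0$, $k$ or $\eta$.

*Step 1: one iteration.* If $\|v_k\|\le R+1$, each neuron moves by at most $c_0\tau$. Lemma 4 then gives both $f(Z_k)=J_kZ_k$ and $f(Z_{k+1})=J_kZ_{k+1}$. By (1) and Young's inequality, for small $\eta$,

$$\begin{aligned}\ell_{k+1}-\ell_k&\le-\Big(\frac2\eta-\|X\|^2\Big)\|\Delta Z_k\|_F^2+2\|X\|^2\sqrt m\,\tau\|\Delta Z_k\|_F\\&\le-\frac{2(1-\epsilon)}\eta\|\Delta Z_k\|_F^2+C\eta^3.\end{aligned} \tag{20}$$

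*Step 2: one window of iterations.* Suppose $\|v_k\|\le R+\frac12$. Let $l>k$ be the first index such that

$$\|W_l-W_k\|_F\ge2\sqrt m\,\tau/\epsilon\qquad\text{or}\qquad \eta(l-k)\ge1,$$

and put $t=\eta(l-k)$. For small $\eta$, (20) applies at every step from $k$ to $l-1$. For $k\le j\le l$, we have $W_j=W_k+O(\eta)$ and $v_j=v_k+O(\eta)$.

Let $E$ be the set of pairs whose activation changes in the window. For these pairs, $x_i^\top w_{r,k}=O(\eta)$. Since there are finitely many sets $E$, it follows that $W_k=P_EW_k+O(\eta)$.

The map $A=J_jP_E$ does not depend on $j$ in the window. Let $H=AA^\top\in\mathcal H$ and $\beta=\|P_{\ker H}y\|^2$. Since $v_k=AW_k-y+O(\eta)$, we have $\|P_{\ker H}v_k\|^2=\beta+O(\eta)$. As $\ell_k=\|v_k\|^2+O(\eta)$, this gives

$$\ell_k\ge\beta-C\eta,\qquad \|A^\top v_k\|_F^2\ge\lambda_{\mathcal H}(\ell_k-\beta)-C\eta. \tag{21}$$

Summing the updates gives $P_E(W_l-W_k)=-t(A^\top v_k+O(\eta))$. Also $\|Z_l-Z_k\|_F\ge\|W_l-W_k\|_F-2\sqrt m\,\tau$. The subtracted term is at most $\epsilon\|W_l-W_k\|_F$ under the first stopping condition, and at most $C\eta t$ under the second. In both cases,

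$$\|Z_l-Z_k\|_F/t\ge(1-\epsilon)\|A^\top v_k\|_F-C\eta .$$

Sum (20) over the window, and apply Cauchy–Schwarz and (21):

$$\frac{\ell_l-\ell_k}t\le-2(1-\epsilon)\frac{\|Z_l-Z_k\|_F^2}{t^2}+C\eta^2\le-2\lambda(\ell_k-\beta)+C\eta. \tag{22}$$

*Step 3: successive windows.* Starting from $k=0$, concatenate windows as long as their initial error is at most $R+\frac12$. Let $\ell(t)$ equal $\ell_k$ at $t=\eta k$ for every endpoint $k$, and be affine in between. Then $\ell(\eta j)=\|v_j\|^2+O(\eta)$ at every step $j$ covered.

By (21) and (22), there is $\zeta=C\eta$ such that, in the interior of each window,

$$\ell\ge\beta-\zeta,\qquad \ell'\le-2\lambda(\ell-\beta-\zeta). \tag{23}$$

Let $\beta(t)$ be the largest element of $\mathcal B$ not exceeding $\ell(t)+\zeta$. Both inequalities remain true with $\beta(t)$ in place of $\beta$.

For small $\eta$, the intervals $[\beta-\zeta,\beta+\zeta]$, $\beta\in\mathcal B$, are disjoint. By (23), $\ell'<0$ whenever $\ell$ lies outside them, so $\ell$ cannot cross such a value upward. Hence $\ell(t')\le\ell(t)+2\zeta$ for $t'\ge t$, and $\beta(t)$ is nonincreasing.

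In particular, every window ends with $\|v_l\|^2\le R^2+C\eta$. For small $\eta$, the construction therefore continues forever, and (i) holds. The function $\beta(t)$ is constant on each of finitely many intervals. Applying Grönwall's inequality to (23) on each of them gives (ii). ∎

**Example 1.** Let $d=m=1$, $a_1=1$, $(x_1,x_2)=(1,-1)$ and $y=(-1,-1)$. Then $\|f(w)-y\|^2=1+(1+|w|)^2$ and $\mathcal B=\{1,2\}$. For $0<\eta<1$ and all but countably many $w_0$, the iterates avoid 0 and satisfy

$$w_{k+1}=w_k-\eta(w_k+\operatorname{sign}w_k).$$

Consecutive iterates differ by at least $\eta$, so $\limsup_k\|v_k\|^2\ge2+\eta$. The term $C\eta$ in Theorem 3(ii) is thus of optimal order.

Here the loss is strongly convex, every $H_k$ has eigenvalues 0 and 1, and $\|v_k^2\|=1$ for all $k$. Yet $\|v_k\|^2\ge2$, so (4) fails without C1. The correct level 2 is given by the constrained matrix $H=0$ of a neuron held on the kink.

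If C1 is kept, the $O(\eta)$ term is unnecessary. For completeness, we show that (4) then needs neither C2' nor C3.

**Proposition 1.** *If $W_k$ converges and $\eta\sup_k\|H_k\|<2$, then (4) holds for some $\alpha\in(0,1/\eta)$ and some $k_0$.*

*Proof.* Let $W^*$ be the limit, $v^*=f(W^*)-y$ and $Y_k=W_k-W^*$. For large $k$, the map $J_k$ recurs infinitely often. Passing to the limit gives $J_kW^*=f(W^*)$ and $J_k^\top v^*=0$. Hence $v_k^2=v^*$, $v_k^1=J_kY_k$ and

$$Y_{k+1}=(I-\eta J_k^\top J_k)Y_k,\qquad \|Y_{k+1}\|_F^2\le\|Y_k\|_F^2-c\|J_kY_k\|^2 .$$

We may assume $Y_k\ne0$ for all large $k$, and we claim that $\liminf\|J_kY_k\|/\|Y_k\|_F>0$. Otherwise, along a subsequence with $J_k=J$ fixed, $Y_k/\|Y_k\|_F\to U$ with $JU=0$. Let $B$ be a ball about $U$, of radius less than 1, on which all nonzero $x_i^\top u_r$ keep their signs.

If $j$ is large and $Y_j\in tB$ with $t>0$, the activations of the pairs with $x_i^\top u_r\ne0$ are determined by $W^*$ and $U$. So $J_jU=JU=0$, and $\|Y_{j+1}-tU\|_F\le\|Y_j-tU\|_F$. Taking $t=\|Y_k\|_F$ far along the subsequence, we find that $Y_j$ stays in $tB$ forever. This contradicts $Y_j\to0$.

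Thus $Y_k$ and $v_k^1$ decay geometrically. For small $\alpha$, the sequence $\|v_k^1\|(1-\alpha\eta)^{-k}$ tends to 0. Choose $k_0$ to maximize it among the large indices considered above. ∎

We finally return to Gaussian inputs.

**Corollary 1.** *Under Assumption G, fix $\varepsilon>0$. With probability tending to 1, there is a sample-dependent $\eta_1>0$ such that, for all $0<\eta\le\eta_1$ and all $k\ge0$,*

$$\|v_0\|^2-Cp\log n\le\|v_k\|^2\le\|v_0\|^2-p+p\Big(1-\frac{\eta n}{4p}\Big)^{2k}+\varepsilon p .$$

*Here $C$ depends only on the noise law, and the lower bound holds for the error at every $W$.*

*Proof.* Choose $T$ with $e^{-2T}<\varepsilon/3$, and apply Theorem 2 with accuracy $\varepsilon/3$ up to $K=\lfloor T/(\alpha\eta)\rfloor$. For $k>K$, apply Theorem 3(i), with $\eta_1\le\min(\bar\eta,\eta_0)$ so small that its additive term is at most $\varepsilon p/3$. This gives the upper bound.

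For any $W$, the vector $\phi(W)$ lies in $V=\operatorname{range}J(W)+\mathbb Rf(W_0)$. Hence $\|\phi(W)-\xi\|^2\ge\|\xi\|^2-\|P_V\xi\|^2$. Given $X$ and $\Omega$, there are at most $(n+1)^{md}$ such subspaces by (P4), each of dimension at most $md+1$. Take a $\frac12$-net of the unit sphere of each. Then (P2), (P3) and a union bound give $\max_V\|P_V\xi\|^2\le Cp\log n$. ∎

## V. CONCLUSION

Under Assumption G and for $\eta\le\bar\eta$, we determined the training error over any fixed number of relaxation times. GD removes one unit of squared error per distinct initial parameter, at rate $n/(4p)$, starting from the first iteration. For arbitrary data and sufficiently small steps, linear convergence to a plateau holds up to $O(\eta)$ without C1, C2' or C3, once the NTK matrix is restricted to the kinks on which the neurons remain.

### Limitations and Future Work

Theorem 2 needs $m=o(d)$ and an initial error made of independent noise. It does not cover structured labels, or the unpaired initialization with labels independent of it. Beyond its time horizon, the total decrease is located only between $(1-o(1))p$ and $Cp\log n$, and only for steps below a threshold that we do not estimate. In Theorem 3, $\lambda_{\mathcal H}$ and $\eta_0$ may be very small, and the time spent on each plateau is not bounded. Training the output layer is also left open.

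## REFERENCES

[1] D. Martin Xavier, L. Chamoin, and L. Fribourg, "Training and generalization errors for underparameterized neural networks," *IEEE Control Systems Letters*, 2023.

[2] A. Jacot, F. Gabriel, and C. Hongler, "Neural tangent kernel: Convergence and generalization in neural networks," *NeurIPS*, 2018.

[3] S. S. Du, X. Zhai, B. Póczos, and A. Singh, "Gradient descent provably optimizes over-parameterized neural networks," *ICLR*, 2019.

[4] J. Jerray, A. Saoud, and L. Fribourg, "Using Euler's method to prove the convergence of neural networks," *IEEE Control Systems Letters*, 2022.

[5] L. Chizat, E. Oyallon, and F. Bach, "On lazy training in differentiable programming," *NeurIPS*, 2019.

[6] B. Bowman and G. Montúfar, "Implicit bias of MSE gradient optimization in underparameterized neural networks," *ICLR*, 2022.

[7] S. Oymak and M. Soltanolkotabi, "Toward moderate overparameterization: Global convergence guarantees for training shallow neural networks," *IEEE Journal on Selected Areas in Information Theory*, 2020.

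[8] A. Montanari and Y. Zhong, "The interpolation phase transition in neural networks: Memorization and generalization under lazy training," *Annals of Statistics*, 2022.

[9] A. Montanari and P. Urbani, "Dynamical decoupling of generalization and overfitting in large two-layer networks," arXiv:2502.21269, 2025.

[10] Z. Ji and M. Telgarsky, "Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks," *ICLR*, 2020.

[11] C. Josz and L. Lai, "Global stability of first-order methods for coercive tame functions," arXiv:2308.00899, 2023.

[12] J. Bolte, T. Le, É. Moulines, and E. Pauwels, "Inexact subgradient methods for semialgebraic functions," arXiv:2404.19517, 2024.

[13] E. Chzhen and S. Schechtman, "On convergence rates of subgradient descent on semialgebraic functions," arXiv:2604.17060, 2026.

[14] D. Davis and D. Drusvyatskiy, "Stochastic model-based minimization of weakly convex functions," *SIAM Journal on Optimization*, 2019.

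[15] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
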